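\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Globally optimal designs for heteroscedastic polynomial regression with non-informative priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For polynomial regression of degree $n$ with an exponential variance function, Burghaus and Dette (2013) described the best designs with $n+1$ support points for the Jeffreys and the Berger-Bernardo prior. We study these problems in the class of all designs. Although the Jeffreys criterion is in general not concave, we prove that it has a unique maximizer, supported at $n+1$ points, whenever $n\ge 4$ and the rate in the variance function varies in an interval starting at $0$, of any length. For every $n\le 3$ this fails on long intervals. An arbitrary interval of nonnegative rates is covered from an explicit degree on. For the Berger-Bernardo prior we determine the exact interval length at which, for large degree, the $(n+1)$-point design ceases to be optimal.
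\end{abstract}

\section{Introduction}\label{sec1}

Regression models in which the variance changes with the predictor are common in applications. If the variance function contains unknown parameters, so does the Fisher information, and an optimal design cannot be found without some knowledge about them. Bayesian criteria express this knowledge by a prior distribution [see Chaloner and Larntz (1989)]. When little is known, it is natural to use the Jeffreys prior [see Polson (1992) and Firth and Hinde (1997)] or the reference prior of Berger and Bernardo (1992). These priors depend on the design, and the resulting criteria need not be concave.

Explicit Bayesian optimal designs are mostly available within the class of saturated designs, which for a polynomial of degree $n$ have $n+1$ support points [see Dette and Wong (1996, 1998)]. Burghaus and Dette (2013), Theorem 4.1, obtained results of this type for both non-informative priors and an exponential variance function. They checked necessary conditions for optimality among all designs numerically in two examples. For locally optimal designs, the restriction to saturated designs can often be justified by complete class theorems [see Yang and Stufken (2012), Dette and Schorning (2013) or Hu et al.\ (2015)]. These theorems compare information matrices at a fixed parameter. For Bayesian $D$-optimality the restriction is in general not justified: Braess and Dette (2007) proved for many models that the number of support points is unbounded as the prior becomes more diffuse. We are not aware of a result which establishes optimality among all designs for the Jeffreys criterion in the polynomial model.

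In this paper we show that for the Jeffreys prior the answer depends on the degree. If the rate of the variance function varies in $[0,\beta]$, the optimal design is unique and saturated for all $\beta\le\infty$ if and only if $n\ge4$. Section \ref{sec2} introduces the criteria. Section \ref{sec3} provides the main tool, an inequality which compares an arbitrary design with a saturated one after integration over the parameter. The main result is proved in Section \ref{sec4}, where we also treat intervals not starting at $0$ and the degrees $n\le3$. Finally, Section \ref{sec5} shows that for the Berger-Bernardo prior the decisive quantity is the length of the interval, and determines its critical value for large $n$.

\section{Design criteria for non-informative priors}\label{sec2}

Let $n\ge1$ and assume that the response at $x\in[0,b]$ is normally distributed with mean and variance
\begin{equation}\label{model}
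\sum_{j=0}^n\theta_jx^j\qquad\mbox{and}\qquad \theta_{n+1}\exp(\theta_{n+2}x).
\end{equation}
The vector $(\theta_0,\dots,\theta_{n+1})$ varies in a compact box in $\mathbb R^{n+1}\times(0,\infty)$, and $\theta_{n+2}$ varies between $\alpha$ and $\beta$, where $0\le\alpha<\beta\le\infty$. We replace $x$ by $x/b$ and $\theta_{n+2}$ by $t=b\theta_{n+2}$. Thus the design space is $[0,1]$ from now on, and $t$ varies between $a$ and $a+T$, where
$$a=b\alpha,\qquad T=b(\beta-\alpha)\in(0,\infty].$$

A design is a probability measure on $[0,1]$ with finite support. It is called {\it saturated} if it has $n+1$ support points. For any probability measure $\xi$ on $[0,1]$ let $m(\xi)$ and $v(\xi)$ be its mean and variance. With $f(x)=(1,x,\dots,x^n)^\top$ put
$$H(\xi,t)=\int f(x)f(x)^\top e^{-tx}\xi(dx),\qquad D(\xi,t)=|H(\xi,t)|.$$
The Cauchy-Binet formula gives
\begin{equation}\label{CB}
D(\xi,t)=\frac1{(n+1)!}\int\prod_{i<j}(y_j-y_i)^2\,e^{-t(y_0+\dots+y_n)}\,\xi(dy_0)\cdots\xi(dy_n).
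\end{equation}
This vanishes if $\xi$ has at most $n$ support points, and such measures are disregarded below.

The information matrix in model \eqref{model} is block diagonal. The block for $\theta_0,\dots,\theta_n$ is $H(\xi,t)/\theta_{n+1}$, and the block for the variance parameters has determinant $v(\xi)/(4\theta_{n+1}^2)$. The Jeffreys criterion is the integral over the parameter space of the square root of the determinant of this matrix. Up to a constant factor it equals
\begin{equation}\label{J}
\Phi_J(\xi)=v(\xi)^{1/2}\int_a^{a+T}D(\xi,t)^{1/2}dt .
\end{equation}
In the Berger-Bernardo criterion, for which we assume $T<\infty$, the variance parameters are nuisance parameters. Their conditional prior is free of $\xi$ and uniform in $t$. Hence the criterion (2.17) of Burghaus and Dette (2013) is an increasing function of
\begin{equation}\label{BB}
\Phi_{BB}(\xi)=\frac1T\int_a^{a+T}\log D(\xi,t)\,dt .
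\end{equation}

Let $\pi_\xi$ be the Jeffreys prior of $t$, with density proportional to $D(\xi,t)^{1/2}$ on $(a,a+T)$, and let $d(\xi,t,x)=e^{-tx}f(x)^\top H(\xi,t)^{-1}f(x)$. The following necessary condition is due to Firth and Hinde (1997). We give a proof which includes the case $T=\infty$.

\begin{lemma}\label{nec}
If $\xi$ maximizes $\Phi_J$ among all designs, or among all probability measures, and $\Phi_J(\xi)<\infty$, then
\begin{equation}\label{dJ}
d_J(\xi,x):=\int d(\xi,t,x)\,\pi_\xi(dt)+\frac{(x-m(\xi))^2}{v(\xi)}\le n+2\qquad\mbox{for all }x\in[0,1].
\end{equation}
\end{lemma}

{\bf Proof.} The ratio $\Phi_J((1-\eps)\xi+\eps\delta_x)/\Phi_J(\xi)$ equals
$$(1-\eps)^{(n+2)/2}\Bigl(1+\eps\frac{(x-m(\xi))^2}{v(\xi)}\Bigr)^{1/2}\int\Bigl(1+\frac{\eps}{1-\eps}d(\xi,t,x)\Bigr)^{1/2}\pi_\xi(dt).$$
By monotone convergence of the difference quotients in the last factor, the right derivative at $\eps=0$ is $(d_J(\xi,x)-n-2)/2$, possibly $+\infty$. \hfill$\Box$

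\bigskip

For a saturated design $\eta$ with support points $x_0<\dots<x_n$ and weights $w_0,\dots,w_n$ we write
$$S=\sum_{i=0}^nx_i,\qquad \sigma=S-x_n,\qquad Q(x)=\prod_{i=0}^n(x-x_i),\qquad \ell_i(x)=\frac{Q(x)}{(x-x_i)Q'(x_i)}.$$
Then
\begin{equation}\label{sat}
D(\eta,t)=e^{-tS}\prod_iw_i\prod_{i<j}(x_j-x_i)^2,\qquad d(\eta,t,x)=\sum_{i=0}^n\frac{\ell_i(x)^2}{w_i}e^{-t(x-x_i)},
\end{equation}
and consequently
\begin{equation}\label{satJ}
\Phi_J(\eta)^2=v(\eta)D(\eta,0)\,e^{-aS}A(S/2)^2,\qquad\mbox{where}\quad A(u)=\int_0^Te^{-us}ds=\frac{1-e^{-uT}}u .
\end{equation}

\section{Canonical moments and a reduction of designs}\label{sec3}

Canonical moments were introduced into design theory by Studden (1980). Let $c_j$ be the $j$th moment of a probability measure on $[0,1]$, and let $[c_j^-,c_j^+]$ be the range of the $j$th moment when $c_1,\dots,c_{j-1}$ are fixed. The canonical moments are $p_j=(c_j-c_j^-)/(c_j^+-c_j^-)$, as long as $c_j^-<c_j^+$. Put $q_0=1$, $q_j=1-p_j$ and $\zeta_j=q_{j-1}p_j$, with $\zeta_{j}=0$ if $p_{j-1}=1$. Denote by $\Xi$ the set of saturated designs with $x_0=0$. The following facts can be found in Dette and Studden (1997).

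\begin{theorem}\label{can}
Let $\xi$ be a probability measure on $[0,1]$ with at least $n+1$ support points.
\begin{itemize}
\item[(a)] We have $(p_1,\dots,p_{2n})\in(0,1)^{2n-1}\times(0,1]$, $v(\xi)=\zeta_1\zeta_2$ and $D(\xi,0)=\prod_{i=1}^n(\zeta_{2i-1}\zeta_{2i})^{n-i+1}$.
\item[(b)] Each point of $(0,1)^{2n-1}\times(0,1]$ belongs to exactly one design in $\Xi$. This design has $\zeta_{2n+1}=0$, and it has $x_n=1$ if and only if $p_{2n}=1$.
\item[(c)] If $\xi$ is saturated, then $S=\zeta_1+\dots+\zeta_{2n+1}$.
\item[(d)] The design in $\Xi$ with the same first $2n$ moments as $\xi$ (the lower principal representation) has $(2n+1)$th moment $c_{2n+1}-\zeta_1\cdots\zeta_{2n+1}$.
\end{itemize}
\end{theorem}

Given $\xi$, put $c=\int e^{-ax}\xi(dx)\le1$ and $\xi_a(dx)=c^{-1}e^{-ax}\xi(dx)$. In the rest of this section the symbols $x_i,w_i,S,\sigma,Q,\ell_i$ refer to the lower principal representation of $\xi_a$. The polynomial $Q(x)^2/x$ is monic of degree $2n+1$ and vanishes at all $x_i$. Hence Theorem \ref{can}(d) and $p_jq_j\le1/4$ give
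\begin{equation}\label{tau}
0\le\tau:=\int\frac{Q(x)^2}x\,\xi_a(dx)\le16^{-n},
\end{equation}
and $\tau=0$ if and only if $\xi\in\Xi$. Hermite interpolation at the zeros of this polynomial yields, for smooth $F$, the Gauss-Radau formula
\begin{equation}\label{radau}
\int F\,d\xi_a=\sum_{i=0}^nw_iF(x_i)+\tau\,\frac{F^{(2n+1)}(u)}{(2n+1)!}\qquad\mbox{for some }u\in[0,1].
\end{equation}
The choice $F(x)=e^{ax}$ shows that $C:=c\sum_iw_ie^{ax_i}\le1$. We define the {\it reduction} $\hat\xi\in\Xi$ of $\xi$ as the design with masses $cw_ie^{ax_i}/C$ at the points $x_i$. For $\xi\in\Xi$ we have $\hat\xi=\xi$, and for $a=0$ we have $v(\hat\xi)=v(\xi)$.

Principal representations are the usual means of improving a design at a single parameter value, here $t=a$ [see Dette and Schorning (2013)]. To compare $\xi$ and $\hat\xi$ for $t>a$ we introduce
$$\nu_i(dx)=\frac{\ell_i(x)^2}{w_i}\,\xi_a(dx),\qquad\varphi_i(s)=\int e^{-sx}\nu_i(dx),\qquad i=0,\dots,n .$$

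\begin{lemma}\label{had}
The $\nu_i$ are probability measures, and for $s>0$
\begin{equation}\label{prod}
D(\xi,a+s)\le D(\hat\xi,a)\prod_{i=1}^n\varphi_i(s),
\end{equation}
with strict inequality unless $\xi\in\Xi$. For $i\ge1$ we have $\nu_i(\{0\})=0$ and
\begin{equation}\label{harm}
\int\frac{\nu_i(dx)}x=\frac1{x_i},\qquad \eps_i:=\int(x-x_i)\,\nu_i(dx)=\int\frac{(x-x_i)^2}x\,\nu_i(dx)\in[\tau,1-x_i].
\end{equation}
\end{lemma}

{\bf Proof.} By \eqref{radau} the polynomials $\ell_i/\sqrt{w_i}$ are orthonormal with respect to $\xi_a$, so each $\nu_i$ has mass one. Hadamard's inequality in this basis gives
$$\frac{D(\xi,a+s)}{D(\xi,a)}=\frac{D(\xi_a,s)}{D(\xi_a,0)}\le\prod_{i=0}^n\varphi_i(s).$$
Now \eqref{prod} follows from $D(\xi,a)=C^{n+1}D(\hat\xi,a)$ and $\varphi_0\le1$. If $\varphi_0(s)=1$, then $\nu_0=\delta_0$. In this case $\xi$ is concentrated on $0$ and the zeros of $\ell_0$, that is, $\xi\in\Xi$.

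For $i\ge1$ we have $\ell_i(0)=0$, so that $\ell_i(x)^2/x$ is a polynomial of degree $2n-1$ which vanishes at $0$. Applying \eqref{radau} to it gives the first identity in \eqref{harm}. The second follows by expanding the square. The two expressions for $\eps_i$ show that $\eps_i\le 1-x_i$ and $\eps_i=\tau/(w_iQ'(x_i)^2)\ge\tau$. \hfill$\Box$

\bigskip

Thus $x_i$ is the harmonic mean of $\nu_i$, and this is what is needed to integrate \eqref{prod}. We call a design in $\Xi$ {\it balanced} if $x_n\le\sigma$, that is, if its largest support point does not exceed the sum of the others.

\begin{lemma}\label{hol}
Let $\emptyset\ne I\subset\{1,\dots,n\}$, $S_I=\sum_{i\in I}x_i$ and $\rho S_I\ge\max_{i\in I}x_i$. Then
\begin{equation}\label{holder}
\int_0^T\prod_{i\in I}\varphi_i(s)^\rho\,ds\le A(\rho S_I).
\end{equation}
In particular, if $\hat\xi$ is balanced, then
\begin{equation}\label{dom}
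\int_a^{a+T}D(\xi,t)^{1/2}dt\le\int_a^{a+T}D(\hat\xi,t)^{1/2}dt,
\end{equation}
with strict inequality unless $\xi\in\Xi$.
\end{lemma}

{\bf Proof.} Let $i\in I$ and $u=\rho S_I/x_i\ge1$. By \eqref{harm}, $(x_i/x)\nu_i(dx)$ is a probability measure on $(0,1]$ with mean $x_i$. Two applications of Jensen's inequality give
$$\int_0^T\varphi_i(s)^uds\le\int A(ux)\,\nu_i(dx)=\frac1{ux_i}\int(1-e^{-uxT})\frac{x_i}x\,\nu_i(dx)\le A(ux_i)=A(\rho S_I).$$
H\"older's inequality with exponents $S_I/x_i$ proves \eqref{holder}. If $\hat\xi$ is balanced, we may take $I=\{1,\dots,n\}$ and $\rho=1/2$. Then \eqref{dom} follows from \eqref{prod}, because its right-hand side equals $D(\hat\xi,a)^{1/2}A(S/2)$. \hfill$\Box$

\bigskip

For short intervals we use a second consequence of \eqref{harm}.

\begin{lemma}\label{mom}
Let $\pi$ be a probability measure on $[0,T]$, $T<\infty$, and put $\mu_j=\int s^j\pi(ds)/j!$. If $\mu_j\le M$ for all $j\ge2$, then
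$$\int e^{sx_i}\varphi_i(s)\,\pi(ds)\le1+(M-\mu_1)\eps_i,\qquad i=1,\dots,n.$$
\end{lemma}

{\bf Proof.} We have $\int e^{sr}\pi(ds)=1+\mu_1r+r^2k(r)$, where
$$k(r)=\sum_{j\ge2}\mu_jr^{j-2}=\int\!\!\int_0^s(s-u)e^{ur}du\,\pi(ds)$$
is nondecreasing on $\mathbb R$. For $0<x\le1$ this gives $k(x_i-x)\le k(1-x)\le M/x$. Put $r=x_i-x$, integrate with respect to $\nu_i$ and use \eqref{harm}. \hfill$\Box$

\section{Optimal designs for the Jeffreys prior}\label{sec4}

Let $r_1=r_2=n+1$ and $r_{2i-1}=r_{2i}=n-i+1$ for $i=2,\dots,n$. Define
$$\gamma(u)=a-\frac{A'(u)}{A(u)}=a+\frac1u-\frac T{e^{uT}-1},$$
where the last term is omitted if $T=\infty$. The function $u\gamma(u)$ is positive, nondecreasing and at most $au+1$. The following theorem is our main result.

\begin{theorem}\label{main}
Consider the model \eqref{model} with $0\le a\le n/2$ and $0<T\le\infty$.
\begin{itemize}
\item[(1)] With $p_{2n}=1$ and $S=\sum_{j=1}^{2n}q_{j-1}p_j$, the system
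\begin{equation}\label{sys}
\frac{r_j}{p_j}-\frac{r_{j+1}}{q_j}=\gamma(S/2)\,(q_{j-1}-p_{j+1}),\qquad j=1,\dots,2n-1,
\end{equation}
has exactly one solution in $(0,1)^{2n-1}$. The design $\xi^*$ with canonical moments $(p_1,\dots,p_{2n-1},1)$ is the unique maximizer of $\Phi_J$ among the saturated designs.
\item[(2)] If $a=0$ and $n\ge4$, or if $n\ge8$, then $\xi^*$ is the unique maximizer of $\Phi_J$ among all designs, and even among all probability measures on the design space.
\item[(3)] If $a=0$ and $n\le3$, then $\xi^*$ is not optimal among all designs for $T=\infty$ and for all sufficiently large finite $T$. If $a=0$, $n\le2$ and $T=\infty$, no design with finite support is optimal.
\end{itemize}
\end{theorem}

In the original units, part (2) covers every interval $[0,\beta]$ for $n\ge4$, and every interval $[\alpha,\beta]$ for $n\ge\max(8,2b\alpha)$. The equations in Theorem 4.1(1) of Burghaus and Dette (2013) are derived by integrating over the half-line. They are the case $a=0$, $T=\infty$ of \eqref{sys}, and appear there as necessary conditions within the saturated class. Logarithmic derivatives of Laplace transforms, such as $\gamma$, already occur in the saturated designs of Dette and Wong (1996).

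\bigskip

{\bf Proof of Theorem \ref{main}(1).} By \eqref{satJ}, shifting a saturated design to the left strictly increases $\Phi_J$, so it suffices to consider $\Xi$. Multiply the support points of $\eta\in\Xi$ by $e^u$. As long as they stay in $[0,1]$ we have $S\le n$, and
\begin{equation}\label{dil}
\frac{\partial}{\partial u}\log\Phi_J^2=n(n+1)+2-S\gamma(S/2)\ge n(n+1-a)>0 .
\end{equation}
Thus we may also assume $x_n=1$. The expression \eqref{satJ} is continuous on the compact set of all weights and all points $0=x_0\le\dots\le x_n=1$. It vanishes if a weight is zero or two points coincide. Hence a best saturated design exists. On $\Xi$, Theorem \ref{can} gives
\begin{equation}\label{L}
\log\Phi_J^2=\sum_{j=1}^{2n}r_j\log\zeta_j-aS+2\log A(S/2),\qquad S=\sum_{j=1}^{2n}\zeta_j .
\end{equation}
Differentiation with respect to $p_1,\dots,p_{2n-1}$ shows that a maximizer solves \eqref{sys}.

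It remains to show that any solution of \eqref{sys} is the only maximizer on $\Xi$. As in geometric programming, we pass to the variables $y_j=\log\zeta_j$. Then \eqref{L} becomes
$$L(y)=\sum_jr_jy_j+h\Bigl(\log\sum_je^{y_j}\Bigr),\qquad h'(u)=-e^u\gamma(e^u/2).$$
The function $h$ is concave and strictly decreasing. The function $\log\sum_je^{y_j}$ is convex, and strictly so on lines not parallel to ${\bf 1}=(1,\dots,1)$. Therefore $L$ is concave, and strictly concave on these lines.

Next, $\log p_1=y_1$ and $\log p_j=y_j-\log(1-p_{j-1})$. Since $u\mapsto-\log(1-e^u)$ is increasing and convex for $u<0$, induction shows that $\{y:p_1,\dots,p_{2n-1}<1\}$ is an open convex set on which $P(y)=\log p_{2n}$ is convex and satisfies ${\bf 1}^\top\nabla P\ge1$. The set $\Xi$ corresponds to its subset $\{P\le0\}$.

Let $y^*$ correspond to a solution of \eqref{sys}. Then $P(y^*)=0$ and $\nabla L(y^*)=\lambda\nabla P(y^*)$ for some $\lambda$. As $\sum_jr_j=n(n+1)+2$, the derivative ${\bf 1}^\top\nabla L(y^*)$ is the positive quantity in \eqref{dil}, so $\lambda>0$. If $P(y)\le0$, it follows that
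$$L(y)-L(y^*)\le\nabla L(y^*)^\top(y-y^*)\le\lambda P(y)\le0.$$
Equality throughout forces $y-y^*$ to be parallel to ${\bf 1}$ and orthogonal to $\nabla L(y^*)$, that is, $y=y^*$. This proves (1). For later use we note that \eqref{dil} now implies
\begin{equation}\label{dil2}
\Phi_J(\eta)^2\le x_n^{\,n(n+1-a)}\,\Phi_J(\xi^*)^2\qquad\mbox{for all }\eta\in\Xi .
\end{equation}
\hfill$\Box$

\bigskip

{\bf Proof of Theorem \ref{main}(2) for $a=0$, $n\ge4$.} Let $\xi\notin\Xi$ be a probability measure. We have to show that $\Phi_J(\xi)<\Phi_J(\xi^*)$. If $\hat\xi$ is balanced, this follows from \eqref{dom}, $v(\xi)=v(\hat\xi)$ and part (1).

Suppose that $\hat\xi$ is not balanced. For the moment we only assume $n\ge2$. By the Cauchy-Schwarz inequality and \eqref{holder} with $\rho=1$,
$$\Bigl(\int_0^T\prod_{i=1}^n\varphi_i^{1/2}ds\Bigr)^2\le\int_0^T\varphi_n\,ds\int_0^T\prod_{i=1}^{n-1}\varphi_i\,ds\le A(x_n)A(\sigma).$$
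Together with \eqref{prod} this gives
\begin{equation}\label{Psi}
\Phi_J(\xi)^2<\Psi(\hat\xi),\qquad\mbox{where}\quad\Psi(\eta)=v(\eta)D(\eta,0)A(x_n)A(\sigma).
\end{equation}
We maximize $\Psi$ over $\{\eta\in\Xi:\sigma\le x_n\}$. Since $uA(u)$ is nondecreasing, dilation increases $\Psi$, and we may take $x_n=1$. Then $\Psi$ tends to $0$ if a weight or the distance of two support points tends to $0$. This includes the case $\sigma\to0$, because $A(\sigma)\le1/x_1$ and $D(\eta,0)$ contains the factor $x_1^2$. So the maximum is attained at some $\eta$ with $x_n=1$.

Assume that this maximizer has $\sigma<1$. Keeping the weights, replace each $x_i$ by $x_i+\eps x_i(1-x_i)$, which is admissible for small $|\eps|$. This multiplies $x_j-x_i$ by $1+\eps(1-x_i-x_j)$. The logarithmic derivatives of the factors of $\Psi$ at $\eps=0$ are as follows.
\begin{itemize}
\item For $D(\eta,0)$ we get $2\sum_{i<j}(1-x_i-x_j)=n(n-1)-2n\sigma$.
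\item For $v(\eta)=\sum_{i<j}w_iw_j(x_j-x_i)^2$ we get at least $-2\sigma$, since $x_i+x_j\le1+\sigma$.
\item For $A(\sigma)$ we get $-\gamma(\sigma)\sum_ix_i(1-x_i)\ge-1+\sigma/(n-1)$, since $\gamma(\sigma)\le1/\sigma$ and $\sum_{i<n}x_i^2\ge\sigma^2/(n-1)$.
\end{itemize}
Their sum vanishes, and therefore
\begin{equation}\label{sig}
n^2-n-1-(2n+2)\sigma+\frac{\sigma}{n-1}\le0 .
\end{equation}
For $n\ge4$ the left-hand side exceeds $n^2-3n-3>0$, a contradiction. Hence the maximizer has $\sigma=x_n=S/2$. By \eqref{satJ} we obtain $\Psi(\eta)=\Phi_J(\eta)^2\le\Phi_J(\xi^*)^2$, and \eqref{Psi} completes the proof. \hfill$\Box$

\bigskip

{\bf Proof of Theorem \ref{main}(2) for $n\ge8$.} Hadamard's inequality gives $D(\xi,t)\le\min(1,C_nt^{-n(n+1)})$ with a constant $C_n$. Hence $\Phi_J$ is weakly continuous and attains its maximum over all probability measures. Let $\xi$ be any maximizer. By part (1) it suffices to show that $\xi\in\Xi$.

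We first prove that $\hat\xi$ is balanced. Put $R(t)=-\frac{\partial}{\partial t}\log D(\xi,t)$. This is the mean of $y_0+\dots+y_n$ under the probability measure obtained by normalizing the integrand in \eqref{CB}, and it is nonincreasing in $t$. Let $\xi^\eps$ be the image of $\xi$ under $x\mapsto x+\eps x(1-x)$, where $\eps>0$ is small. Then $v(\xi^\eps)\ge(1-\eps)^2v(\xi)$, and Jensen's inequality in \eqref{CB} gives
$$\log\frac{D(\xi^\eps,t)}{D(\xi,t)}\ge\eps\bigl\{n(n+1)-(2n+t)R(t)\bigr\}-O(\eps^2),$$
uniformly in $t$. Jensen's inequality for $\pi_\xi$ and the optimality of $\xi$ therefore imply
$$n(n+1)-2\le\int(2n+t)R(t)\,\pi_\xi(dt)\le(2n+a)R(a)+2 .$$
In the last step we used $\int(t-a)R(t)\pi_\xi(dt)\le2$, which follows from $RD^{1/2}=-2\frac{\partial}{\partial t}D^{1/2}$ by partial integration. As $a\le n/2$ and $n\ge8$, we get $R(a)\ge3$.

The number $R(a)$ depends only on the first $2n+1$ moments of $\xi_a$. It is thus unchanged if $\xi_a$ is replaced by its Gauss quadrature with $n+1$ nodes. By \eqref{sat} and Theorem \ref{can}(b),(c),
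$$R(a)=\sum_{j=1}^{2n+1}\zeta_j(\xi_a)\le S+1,$$
where $S$ belongs to $\hat\xi$. Hence $S\ge2\ge2x_n$, so $\hat\xi$ is balanced and \eqref{dom} holds.

Next we compare the variances. For $F(x)=(x-m(\hat\xi))^2e^{ax}$, Leibniz' rule, $a\le n/2$ and $(2n)!\ge(2n/e)^{2n}$ give on $[0,1]$
$$\frac{|F^{(2n+1)}|}{(2n+1)!}\le e^a\Bigl\{\frac{a^{2n+1}}{(2n+1)!}+\frac{2a^{2n}}{(2n)!}+\frac{a^{2n-1}}{(2n-1)!}\Bigr\}\le\frac{25}4\Bigl(\frac{e^{5/2}}{16}\Bigr)^n<\frac34 .$$
It follows from \eqref{radau} and $c,C\le1$ that
$$v(\xi)\le c\int F\,d\xi_a\le v(\hat\xi)+\tfrac34\tau .$$
Lemma \ref{nec} at $x=0$ and $x=1$ shows that $v(\xi)\ge1/(4(n+2))$, and \eqref{tau} then gives $v(\hat\xi)\ge1/(5(n+2))$. Since $\tau\le1-x_n$ by \eqref{harm}, we obtain
$$\frac{v(\xi)}{v(\hat\xi)}\le1+\tfrac{15}4(n+2)(1-x_n)\le x_n^{-15(n+2)/4}.$$
Finally, $n(n+1-a)\ge4(n+2)$, so \eqref{dom} and \eqref{dil2} yield $\Phi_J(\xi)^2\le x_n^{(n+2)/4}\Phi_J(\xi^*)^2$. As $\xi$ is optimal, $x_n=1$. Then $\tau=0$, that is, $\xi\in\Xi$. \hfill$\Box$

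\bigskip

{\bf Proof of Theorem \ref{main}(3).} Let first $T=\infty$, and let $\xi$ be a design whose $n+1$ smallest support points $y_0<\dots<y_n$ satisfy
\begin{equation}\label{unb}
y_n>y_0+\dots+y_{n-1}.
\end{equation}
By \eqref{CB}, $D(\xi,t)\le D(\xi,0)e^{-t(y_0+\dots+y_n)}$. The product $D(\xi,t)d(\xi,t,x)$ is the coefficient of $\eps$ in $D(\xi+\eps\delta_x,t)$. For $x$ outside the support, \eqref{CB} shows that it is at least a positive multiple of $e^{-t(x+y_0+\dots+y_{n-1})}$. Hence, with some $c_x>0$,
$$d(\xi,t,x)D(\xi,t)^{1/2}\ge c_x\exp\bigl\{\tfrac t2(y_n-y_0-\dots-y_{n-1}-2x)\bigr\}.$$
So $d_J(\xi,x)=\infty$ for small $x>0$, and $\xi$ is not optimal by Lemma \ref{nec}.

An optimal design has $y_0=0$, since otherwise a shift to the left improves it. For $n\le2$ this implies \eqref{unb}, so no design is optimal. For $n=3$, the reflection $x\mapsto1-x$ preserves $v(\xi^*)$ and $D(\xi^*,0)$ and replaces $S$ by $4-S$. Thus $S\le2$ by \eqref{satJ}. If $S=2$, then $\xi^*$ is symmetric by uniqueness. This gives $p_1=1/2$, and the first equation in \eqref{sys} reads $0=\gamma(1)q_2$, which is impossible. Hence $S<2$, and $\xi^*$ satisfies \eqref{unb}.

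Now write $\xi^*_T$ for $\xi^*$. As $T\to\infty$, the criterion \eqref{satJ} converges uniformly on the compact set used in the proof of (1). By uniqueness, the points and weights of $\xi_T^*$ converge to those of $\xi^*_\infty$. For $n\le3$ we have found $x$ with $d_J(\xi^*_\infty,x)=\infty$. By \eqref{sat} and Fatou's lemma, the left-hand side of \eqref{dJ} for $\xi_T^*$ and the interval $[0,T]$ tends to infinity at this $x$. Lemma \ref{nec} completes the proof. \hfill$\Box$

\bigskip

Some bound on $a$ is necessary in part (2). To see this, return to the original units, fix $n$, $\alpha>0$ and $\beta$, and let $b\to\infty$. On saturated designs $\Phi_J$ is at most $2S^{n(n+1)/2}e^{-\alpha S/2}$ and thus bounded. On the other hand $\Phi_J(\frac12\eta+\frac12\delta_b)\to\infty$ for any fixed saturated $\eta$, because the variance of this design tends to infinity.

The next result describes what remains true for the three exceptional degrees. As the model has $n+3$ parameters, the efficiency of a design $\xi$ is $(\Phi_J(\xi)/\sup\Phi_J)^{2/(n+3)}$.

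\begin{theorem}\label{low}
Let $a=0$.
\begin{itemize}
\item[(1)] For $n\le2$, the design $\xi^*$ is optimal among all designs if and only if it satisfies \eqref{dJ}.
\item[(2)] For $n=1,2,3$, it is the unique optimal design if $T\le3$, $T\le5$, $T\le6$, respectively.
\item[(3)] For $n=3$ and every $T\le\infty$, its efficiency is at least $(24/25)^{1/6}>0.993$.
\end{itemize}
\end{theorem}

{\bf Proof.} In (1) only sufficiency has to be shown. Let $x_i,w_i,\ell_i$ belong to $\xi^*$, and let $\E$ denote integration with respect to $\pi_{\xi^*}$. For a design $\xi$ put
$$F_i(t)=\int\frac{\ell_i(x)^2}{w_i}e^{-t(x-x_i)}\xi(dx),\qquad V=\int\frac{(x-m(\xi^*))^2}{v(\xi^*)}\xi(dx).$$
Then $v(\xi)\le Vv(\xi^*)$, and $D(\xi,t)\le D(\xi^*,t)\prod_iF_i(t)$ by Hadamard's inequality. Moreover, $V+\sum_i\E F_i\le n+2$ by \eqref{dJ} and \eqref{sat}. We claim that $(\E\prod_iF_i^{1/2})^2\le\prod_i\E F_i$. For $n=1$ this is the Cauchy-Schwarz inequality. For $n=2$ that inequality gives the bound $\E F_1\,\E(F_0F_2)$. Since $x_0=0$ and $x_2=1$, the function $F_0$ is nonincreasing and $F_2$ is nondecreasing, so that $\E(F_0F_2)\le\E F_0\,\E F_2$. The claim and the inequality between the geometric and arithmetic means give $\Phi_J(\xi)^2/\Phi_J(\xi^*)^2\le V\prod_i\E F_i\le1$.

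For (2) and (3) it suffices, by Lemma \ref{hol}, to consider $\xi\notin\Xi$ with unbalanced reduction. In (2) put $u=S/(2x_n)<1$, and let $\pi$ have density $e^{-sS/2}/A(S/2)$ on $[0,T]$. Jensen's inequality and \eqref{holder} give, respectively,
$$\int_0^T\varphi_n^u\,ds\le A(S/2)\Bigl(\int e^{sx_n}\varphi_n(s)\,\pi(ds)\Bigr)^u,\qquad\int_0^T\prod_{i=1}^{n-1}\varphi_i^{S/(2\sigma)}ds\le A(S/2).$$
We combine these bounds by H\"older's inequality with exponents $S/x_n$ and $S/\sigma$ (for $n=1$ only the first is needed). In view of \eqref{prod} the result is
$$\Phi_J(\xi)^2<\Phi_J(\hat\xi)^2\int e^{sx_n}\varphi_n(s)\,\pi(ds).$$
The density of $\pi$ is decreasing, so $\mu_j\le T^j/(j+1)!$. For $T=3,5,6$ the maximum of the latter over $j\ge2$ is $3/2$, $125/24$, $54/5$, respectively. Thus Lemma \ref{mom} applies with $M=n(n+1)$, and the last integral is at most $1+M(1-x_n)\le x_n^{-n(n+1)}$. Now \eqref{dil2} gives $\Phi_J(\xi)<\Phi_J(\xi^*)$.

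For (3) let $\eta$ be the maximizer of $\Psi$ considered after \eqref{Psi}. For $n=3$, inequality \eqref{sig} shows that $2/3\le\sigma\le1$. Since $uA(u)$ is log-concave,
$$\frac{\Psi(\eta)}{\Phi_J(\eta)^2}=\frac{A(1)A(\sigma)}{A((1+\sigma)/2)^2}\le\frac{(1+\sigma)^2}{4\sigma}\le\frac{25}{24}.$$
Hence $\Phi_J(\xi)^2\le\frac{25}{24}\Phi_J(\xi^*)^2$ by \eqref{Psi}. \hfill$\Box$

\begin{example}
{\rm Table \ref{tab} shows the designs obtained by solving \eqref{sys} numerically for $a=0$ and $T=\infty$. The cubic design narrowly fails to be balanced, as $0.233+0.699<1$. It is improved by a small additional mass near $0$. The quartic design is optimal among all designs.

Example 4.1 of Burghaus and Dette (2013) considers the cases $(n,T)=(3,4)$ and $(2,12)$ with $a=0$. In the first case Theorem \ref{low}(2) proves that the best saturated design is optimal among all designs. In the second case Theorem \ref{low}(1) shows that the necessary condition examined there is also sufficient. For $n=3$ we have not determined the exact set of $T$ for which $\xi^*$ is optimal.}
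\end{example}

\begin{table}[h!]
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
\multicolumn{2}{|c|}{$n=3$}&\multicolumn{2}{|c|}{$n=4$}\\\hline
$w_i$&$x_i$&$w_i$&$x_i$\\\hline\hline
0.281&0&0.225&0\\\hline
0.217&0.233&0.190&0.152\\\hline
0.211&0.699&0.167&0.474\\\hline
0.291&1&0.188&0.821\\\hline
&&0.230&1\\\hline
\end{tabular}
\caption{\label{tab}\it The design $\xi^*$ on $[0,1]$ when the rate varies in $[0,\infty)$.}
\end{center}
\end{table}

\section{Optimal designs for the Berger-Bernardo prior}\label{sec5}

Let $a\ge0$ be arbitrary, $T<\infty$ and $g=a+T/2$. By \eqref{sat}, the saturated design $\xi^\circ$ maximizing \eqref{BB} has equal weights and $x_0=0$. Its other support points maximize the strictly concave function $2\sum_{i<j}\log(x_j-x_i)-gS$. Thus it is unique and satisfies
\begin{equation}\label{stat}
2\ell_i'(x_i)=\sum_{j\ne i}\frac2{x_i-x_j}=g,\qquad i=1,\dots,n-1 .
\end{equation}
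This design was determined by Dette and Wong (1998) and in Theorem 4.1(2) of Burghaus and Dette (2013). In particular $x_n=\min(1,z_n/g)$, where $z_n$ is the largest zero of the Laguerre polynomial $L_n^{(1)}$. The zeros of this polynomial have mean $n+1$, so $z_n\ge n+1$.

Define $T^\circ\approx9.348$ as the positive solution of
\begin{equation}\label{crit}
\sum_{j=1}^\infty\frac{(T/4)^{2j}}{(2j-1)\,(2j+1)!}=1 .
\end{equation}

\begin{theorem}\label{thmBB}
Consider the model \eqref{model} and the criterion $\Phi_{BB}$ in the class of all designs.
\begin{itemize}
\item[(1)] If $T\le3$, then $\xi^\circ$ is the unique optimal design for every $n$ and $a$.
\item[(2)] If $T\min(1,z_n/g)>4\sqrt6$, then $\xi^\circ$ is not optimal.
\item[(3)] Fix $a$ and $T$. If $T<T^\circ$, then $\xi^\circ$ is optimal for all sufficiently large $n$. If $T>T^\circ$, it is optimal for at most finitely many $n$.
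\end{itemize}
\end{theorem}

{\bf Proof.} For (1) let $\pi$ be uniform on $[0,T]$. Since $T\le3$, we have $\mu_j=T^j/(j+1)!\le\mu_1$ for all $j\ge2$. For $\xi\notin\Xi$, inequality \eqref{prod}, Jensen's inequality and Lemma \ref{mom} give
$$\Phi_{BB}(\xi)-\Phi_{BB}(\hat\xi)<\sum_{i=1}^n\int\log\bigl(e^{sx_i}\varphi_i(s)\bigr)\pi(ds)\le0 ,$$
which proves (1).

From now on $x_i,\ell_i,Q$ belong to $\xi^\circ$. The criterion \eqref{BB} is concave. By the equivalence theorem [see Chaloner and Larntz (1989)], $\xi^\circ$ is optimal if and only if
$$\Delta(x):=1-\frac1{(n+1)T}\int_a^{a+T}d(\xi^\circ,t,x)\,dt\ge0\qquad\mbox{for all }x\in[0,1].$$
We evaluate $\Delta$ by Hermite interpolation, in the manner of Fej\'er (1932). Put
$$K(x)=\sum_{i=0}^ne^{gx_i}\ell_i(x)^2,\qquad\kappa=\sum_{i=0}^n\frac{e^{gx_i}}{Q'(x_i)^2}\ge n+1,$$
and let $\omega_n$ be the probability measure with masses $e^{gx_i}/(\kappa Q'(x_i)^2)$ at the points $x_i$. With $\delta=T/2$ define
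$$\psi(r)=\frac1{r^2}\Bigl(\frac{\sinh\delta r}{\delta r}-1\Bigr)=\sum_{j\ge1}\frac{\delta^{2j}r^{2j-2}}{(2j+1)!}.$$
Then \eqref{sat} gives
$$e^{gx}\Delta(x)=e^{gx}-K(x)-\kappa Q(x)^2\int\psi(x-y)\,\omega_n(dy).$$
The polynomial $W(x)=Q(x)^2/(x(x-x_n))$ is monic of degree $2n$, so $K-\kappa W$ has degree at most $2n-1$. By \eqref{stat}, $K-\kappa W$ interpolates $e^{gx}$ at the zeros of $W$, counted with multiplicity. Therefore, for $x\ge0$,
\begin{equation}\label{herm}
e^{gx}-K(x)=(\rho(x)-\kappa)W(x),\qquad 0<\rho(x)\le\frac{g^{2n}e^{g\max(1,x)}}{(2n)!}.
\end{equation}
For $0<x<x_n$ it follows that
\begin{equation}\label{Delta}
e^{gx}\Delta(x)=\frac{\kappa Q(x)^2}{x(x_n-x)}\Bigl\{1-\frac{\rho(x)}\kappa-G_n(x)\Bigr\},
\end{equation}
where $G_n(x)=x(x_n-x)\int\psi(x-y)\,\omega_n(dy)$. Since $\psi\ge T^2/24$, we have $G_n(x_n/2)\ge x_n^2T^2/96$. Under the assumption of (2) this exceeds $1$. Hence $\Delta$ takes negative values near $x_n/2$, which proves (2).

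For (3) let $n\to\infty$, so that eventually $x_n=1$. For $2\le x\le3$ we have $Q(x)^2\ge1$, and division of \eqref{herm} by $\kappa Q(x)^2$ yields
$$\int\frac{\omega_n(dy)}{(x-y)^2}=\frac{e^{gx}}{\kappa Q(x)^2}+\frac{1-\rho(x)/\kappa}{x(x-1)}\longrightarrow\frac1{x(x-1)}=\int_0^1\frac{dy}{(x-y)^2}.$$
This transform of a measure on $[0,1]$ is analytic for $x>1$, and its expansion at infinity determines all moments. Hence $\omega_n$ converges weakly to the uniform distribution. By equicontinuity, the expression in braces in \eqref{Delta} converges uniformly on $[0,1]$ to $1-G(x)$, where
$$G(x)=\sum_{j\ge1}\frac{\delta^{2j}\,u\,s_{2j-1}}{(2j-1)(2j+1)!},\qquad u=x(1-x),\quad s_k=x^k+(1-x)^k .$$
The value $G(1/2)$ is the left-hand side of \eqref{crit}. This proves the assertion for $T>T^\circ$.

For $T<T^\circ$ it remains to show that the symmetric function $G$ is maximal at $1/2$. For $0<x<1/2$ we regard it as a function of $u\in(0,1/4)$. We have $s_1=1$ and, for $k\ge3$,
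$$\frac{ds_k}{du}=-k\sum_{l=0}^{k-2}x^l(1-x)^{k-2-l}\ge-k.$$
Since $\delta<5$, it follows that
$$\frac{dG}{du}\ge\delta^2\Bigl\{\frac16-\frac14\sum_{j\ge2}\frac{5^{2j-2}}{(2j+1)!}\Bigr\}>0,$$
because the last sum equals $(\frac15\sinh5-\frac{31}6)/25<0.4$. Thus $\max G=G(1/2)<1$, and $\Delta\ge0$ on $[0,1]$ for all large $n$. \hfill$\Box$

\bigskip

The two priors therefore lead to designs of different structure. Suppose that $n\ge4$ and that the rate varies in $[0,\beta]$ with $b\beta>4\sqrt6\approx9.8$. Then $T\min(1,z_n/g)=\min(b\beta,2z_n)>4\sqrt6$, so every optimal design for the Berger-Bernardo prior has more than $n+1$ support points. By Theorem \ref{main}, the optimal design for the Jeffreys prior has exactly $n+1$, however large $\beta$ is.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Berger, J. O. and Bernardo, J. M. (1992). On the development of reference priors. In {\it Bayesian Statistics 4}, 35--60. Oxford University Press.
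\item Braess, D. and Dette, H. (2007). On the number of support points of maximin and Bayesian optimal designs. {\it Ann. Statist.} 35, 772--792.
\item Burghaus, I. and Dette, H. (2013). Optimal designs for nonlinear regression models with respect to non-informative priors. arXiv:1311.0835.
\item Chaloner, K. and Larntz, K. (1989). Optimal Bayesian design applied to logistic regression experiments. {\it J. Statist. Plann. Inference} 21, 191--208.
\item Dette, H. and Schorning, K. (2013). Complete classes of designs for nonlinear regression models and principal representations of moment spaces. {\it Ann. Statist.} 41, 1260--1267.
\item Dette, H. and Studden, W. J. (1997). {\it The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis.} Wiley, New York.
\item Dette, H. and Wong, W. K. (1996). Optimal Bayesian designs for models with partially specified heteroscedastic structure. {\it Ann. Statist.} 24, 2108--2127.
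\item Dette, H. and Wong, W. K. (1998). Bayesian $D$-optimal designs on a fixed number of design points for heteroscedastic polynomial models. {\it Biometrika} 85, 869--882.
\item Fej\'er, L. (1932). Bestimmung derjenigen Abszissen eines Intervalles, f\"ur welche die Quadratsumme der Grundfunktionen der Lagrangeschen Interpolation im Intervalle ein m\"oglichst kleines Maximum besitzt. {\it Ann. Scuola Norm. Sup. Pisa} (2) 1, 263--276.
\item Firth, D. and Hinde, J. P. (1997). Parameter neutral optimum design for non-linear models. {\it J. Roy. Statist. Soc. Ser. B} 59, 799--811.
\item Hu, L., Yang, M. and Stufken, J. (2015). Saturated locally optimal designs under differentiable optimality criteria. {\it Ann. Statist.} 43, 30--56.
\item Polson, N. G. (1992). On the expected amount of information from a non-linear model. {\it J. Roy. Statist. Soc. Ser. B} 54, 889--895.
\item Studden, W. J. (1980). $D_s$-optimal designs for polynomial regression using continued fractions. {\it Ann. Statist.} 8, 1132--1141.
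\item Yang, M. and Stufken, J. (2012). Identifying locally optimal designs for nonlinear models: a simple extension with profound consequences. {\it Ann. Statist.} 40, 1665--1681.
\end{list}

\end{document}
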